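# Single-Vector Embeddings of MaxSim Need $m^{\Theta(1/\varepsilon^2)}$ Dimensions, Even for Retrieval

Claude

*Autonomous unpublished manuscript*

## Abstract

Late-interaction models represent queries and documents by sets of at most $m$ unit vectors and compare them by the MaxSim score. On a collection of $N$ items, single vectors of dimension $m^{O(1/\varepsilon^2)}\ln N$ approximate this score to additive error $\varepsilon$. Known lower bounds reach the exponent $\varepsilon^{-2+\delta}$ for every fixed $\delta>0$. We show that the exponent is $\Theta(1/\varepsilon^2)$: dimension $m^{\Omega_\delta(1/\varepsilon^2)}$ is necessary whenever $m\ge \exp(\varepsilon^{-\delta})$. The same bound holds when the embedding only has to rank documents scoring above $\theta+\varepsilon$ ahead of those scoring below $\theta-\varepsilon$, for a single threshold $\theta$. For $m$ polynomial in $1/\varepsilon$, we prove this retrieval bound with exponent $\varepsilon^{-2+\delta}$. All lower bounds allow the embedding to depend on the whole collection. The main ingredient is a Reed–Muller encoding of many secrets, each of which can be read robustly from one line.

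## 1 Introduction

A dense retriever maps each query and each document to one vector and ranks documents by inner product. Late-interaction models instead keep one vector per token (Khattab and Zaharia, 2020). They match each query token to its closest document token and average the resulting similarities. This score is called MaxSim, or Chamfer similarity.

Single vectors are easier to index, so it is natural to reduce the second model to the first. MUVERA does so by hashing tokens into buckets (Dhulipala et al., 2024). For documents with $m$ tokens and error $\varepsilon$, hashing gives dimension $m^{O(1/\varepsilon^2)}$, up to a logarithm of the collection size. Jayaram (2026) proved a lower bound with exponent of order $1/\varepsilon$. Jayaram, Lin, Mirrokni and Woodruff (2026) raised the exponent to $\varepsilon^{-2+\delta}$ for every fixed $\delta>0$. Both results concern approximation of the scores.

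Three questions remain. Is $1/\varepsilon^2$ the true exponent of $m$? Does the exponent fall if the embedding only has to retrieve the right documents? How does the answer depend on the length of the query?

We answer the first question positively and the second negatively. Theorem 4 gives a lower bound of $m^{\Omega_\delta(1/\varepsilon^2)}$ for both tasks, for all $m\ge\exp(\varepsilon^{-\delta})$. For scoring, one query token suffices. For retrieval, longer queries are necessary, since queries with $r$ tokens can be handled in dimension $m^{O(r/\varepsilon)}\ln N$.

The previous lower bound encodes a DNF formula of constant width. On $h$ variables this creates a score gap of order $h^{-1/2}$, and the exponent is the approximate degree of the formula. This approach cannot reach $1/\varepsilon^2$, because a formula of width $w$ has approximate degree $O_w(h^{w/(w+1)})$ (Sherstov, 2020).

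We instead hide the variables of the formula in a low-degree polynomial on $\mathbb F_q^d$. Each variable is determined by the values on one line, and changing it changes half of that line. This keeps the score gap large, while the approximate degree becomes linear in the length of the encoding. A second argument, based on isotropic position and polynomial extrapolation, carries the bound from scoring to retrieval.

**Related work.** Weller et al. (2026) and Bangachev et al. (2026) study the dimension needed to realize a relevance matrix. Agarwal et al. (2026) use sign-rank to separate single-vector from multi-vector retrieval exponentially. Our retrieval bound determines the dependence on the score gap. The closest work is that of Jayaram et al. (2026), from which we take the use of constant-width DNFs and their encoding by tokens with a constant floor on the score. An exponent of order $1/\varepsilon^2$ also appears in the nearest-neighbor lower bound of Andoni, Indyk and Pătraşcu (2006), in the cell-probe model.

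Our Fourier estimate is a form of the pattern matrix and block composition methods (Sherstov, 2011; Shi and Zhu, 2009). Razborov and Sherstov (2010) combined such estimates with the theorem of Forster (2002). Bouland et al. (2017) used gapped majorities to pass from approximate degree to sign-rank, and averaging over query tokens plays that role here. Storing several secrets in one polynomial goes back to Franklin and Yung (1992).

## 2 Preliminaries

**Notation and data model.** A *token* is a unit vector in a Euclidean space. Queries and documents are nonempty sets of at most $m$ tokens, where $m\ge2$. Their score is
$$S(Q,P)=\frac1{|Q|}\sum_{a\in Q}\max_{p\in P}\langle a,p\rangle .$$
An *instance* consists of finitely many queries and documents, $N$ in total. An *embedding* of dimension $D$ assigns arbitrary vectors $u(Q),v(P)\in\mathbb R^D$ to them. Throughout, $0<\varepsilon<1$, and expectations over finite sets are uniform unless a distribution is named.

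For a prime $q$, let $\omega=e^{2\pi i/q}$. The characters of $\mathbb F_q^n$ are $\chi_\xi(z)=\omega^{\xi\cdot z}$, and $|\xi|$ is the number of nonzero entries of $\xi$. Two distributions are *$k$-indistinguishable* if they have the same marginal on every set of at most $k$ coordinates. On $\mathbb F_q^n$, this holds exactly when they give the same mean to every $\chi_\xi$ with $|\xi|\le k$.

**Approximate degree.** The approximate degree of $f:\{0,1\}^n\to\{0,1\}$ is the least degree of a real polynomial that is within $1/3$ of $f$ at every point.

**Fact 1** (Sherstov, 2022). *For every $\zeta>0$ there are $w\in\mathbb N$ and $c>0$ such that, for all large $n$, some DNF on $n$ variables of width at most $w$ has approximate degree at least $cn^{1-\zeta}$.*

Suppose that $f$ has approximate degree at least $t\ge1$. Linear programming duality gives a function $\varphi$ that is orthogonal to all polynomials of degree below $t$, with $\sum|\varphi|=1$ and $\sum\varphi f\ge1/3$. Doubling its positive and negative parts gives $(t-1)$-indistinguishable distributions $\pi_+,\pi_-$ such that
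$$\mathbb E_{\pi_+}f-\mathbb E_{\pi_-}f\ge 2/3. \tag{1}$$
This is the formulation of Bogdanov et al. (2016).

**Isotropic position and random projections.**

**Fact 2** (Forster, 2002). *Consider a finite family of at least $n$ vectors $u_x\in\mathbb R^n$, any $n$ of which are linearly independent. There is an invertible matrix $W$ such that the unit vectors $\tilde u_x=Wu_x/\|Wu_x\|$ satisfy $\mathbb E_x\,\tilde u_x\tilde u_x^\top=I/n$.*

We also use two classical bounds. Any $N$ vectors of norm at most one can be mapped to dimension $O(\gamma^{-2}\ln N)$ while changing every inner product by at most $\gamma$ (Johnson and Lindenstrauss, 1984). By the extremal property of Chebyshev polynomials, a real polynomial of degree at most $k$ that is bounded by $1$ on $[-1,1]$ has absolute value at most $(2s)^k$ at every $s\ge1$.

## 3 Problem Formulation

**Problem 1** (Single-vector simulation of MaxSim). Given an instance, find the least dimension of an embedding that achieves one of the following.

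- *$\varepsilon$-scoring:* $|\langle u(Q),v(P)\rangle-S(Q,P)|\le\varepsilon$ for all $Q,P$.
- *$\varepsilon$-retrieval at threshold $\theta$:* $\langle u(Q),v(P)\rangle>\langle u(Q),v(P')\rangle$ whenever $S(Q,P)>\theta+\varepsilon$ and $S(Q,P')<\theta-\varepsilon$.

In the second task we call $(Q,P)$ *relevant* and $(Q,P')$ *irrelevant*. Scoring implies retrieval at every threshold. Retrieval asks for no margin in the embedding and ignores all pairs near the threshold.

We record two upper bounds for comparison. The first is a version of the hashing construction of Dhulipala et al. (2024), using the hyperplane hash of Charikar (2002).

**Lemma 1.** *Every instance has an $\varepsilon$-scoring embedding of dimension $m^{O(1/\varepsilon^2)}\ln N$.*

*Proof.* Let $n=\lceil2\pi^2\varepsilon^{-2}\ln(2m)\rceil$. Let $H(a)\in\{\pm1\}^n$ list the signs of the inner products of $a$ with $n$ independent standard Gaussian vectors. Write $\rho$ for normalized Hamming distance. For $\sigma\in\{\pm1\}^n$, set
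$$u(Q)_\sigma=\frac{|\{a\in Q:H(a)=\sigma\}|}{|Q|},\qquad v(P)_\sigma=\max_{p\in P}\cos\bigl(\pi\rho(\sigma,H(p))\bigr).$$
The variable $\rho(H(a),H(p))$ is an average of $n$ independent Bernoulli variables with mean $\arccos\langle a,p\rangle/\pi$. The sub-Gaussian maximal inequality therefore gives
$$\mathbb E\,|\langle u(Q),v(P)\rangle-S(Q,P)|\le\pi\sqrt{\ln(2m)/(2n)}\le\varepsilon/2 .$$
The inner product lies in $[-1,1]$. Average $\lceil16\varepsilon^{-2}\ln N\rceil$ independent copies by concatenating and rescaling. By Hoeffding's inequality, a given pair deviates from its mean by more than $\varepsilon/2$ with probability at most $2N^{-2}$. There are at most $N^2/4$ pairs, so some outcome works for all of them. ∎

The second bound shows that ranking is cheaper for short queries. Its proof combines a kernel with a random projection, as Klivans and Servedio (2008) do for intersections of halfspaces.

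**Lemma 2.** *If every query has exactly $r$ tokens, there is an embedding of dimension $O((2m)^{4r/\varepsilon}\ln N)$ that ranks $P$ above $P'$ whenever $S(Q,P)\ge S(Q,P')+\varepsilon$.*

*Proof.* Let $\beta=\ln(2m)/\varepsilon$, and let $\Phi$ be a unit-norm feature map of the Gaussian kernel $e^{\beta(\langle a,p\rangle-1)}$. Set
$$u(Q)=\bigotimes_{a\in Q}\Phi(a),\qquad v(P)=\Bigl(\frac1m\sum_{p\in P}\Phi(p)\Bigr)^{\otimes r}.$$
Both vectors have norm at most one. Their inner product lies between $m^{-r}E_P$ and $E_P$, where $E_P=e^{\beta r(S(Q,P)-1)}$. A score gap of $\varepsilon$ gives $E_P\ge(2m)^rE_{P'}$. The two inner products then differ by at least $(2^r-1)E_{P'}\ge e^{-2\beta r}$. A random projection with error $e^{-2\beta r}/3$ preserves their order. ∎

## 4 The Hard Instance

**Pattern families.** A *pattern* on $h$ positions is a pair $(T,\sigma)$, where $T$ is a set of $\ell$ positions and $\sigma\in\mathbb F_q^T$. Consider a nonempty family of patterns that uses at most $M$ distinct sets $T$, and fix $\Delta\in(0,\ell]$. For $z\in\mathbb F_q^h$, define
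$$\operatorname{dist}(z)=\min_{(T,\sigma)}|\{i\in T:z_i\ne\sigma_i\}|,\qquad G(z)=\max\Bigl\{0,\,1-\frac{\operatorname{dist}(z)}\Delta\Bigr\}.$$
The family is *$k$-hard* if there are $k$-indistinguishable distributions $\mu_+,\mu_-$ on $\mathbb F_q^h$ with
$$\mathbb E_{\mu_+}G-\mathbb E_{\mu_-}G\ge2/3.$$
Necessarily $k<h$.

A $k$-hard family will yield a score gap of order $\Delta/\sqrt{h\ell}$ and a dimension bound of $m^{\Omega(k/\ell)}$. To match Lemma 1, we need both $\Delta=\Omega(\ell)$ and $k=\Omega(h)$.

**Polynomial encoding.** Fix $d\ge2$, and let $q$ be a prime that is large in terms of $d$. The positions are the points of $\mathbb F_q^d$. Set
$$h=q^d,\qquad t=q^{d-1},\qquad \kappa=\frac1{d\,2^{d+2}\,d!},\qquad k=\lfloor\kappa h\rfloor .$$
Let $\mathcal C\subseteq\mathbb F_q^h$ consist of the evaluation tables of polynomials of total degree at most $q/2$. Then
$$\dim\mathcal C=\binom{\lfloor q/2\rfloor+d}{d}\ge\frac{h}{2^d\,d!}.$$
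For a set $U$ of positions, let $V_U$ be the space of linear functionals on $\mathcal C$ spanned by the evaluations at points of $U$.

Call a line *admissible* if its direction is $(1,a,\dots,a^{d-1})$ for some $a\in\mathbb F_q$. There are $h$ admissible lines. The next proof combines the spectral bound for Wenger graphs (Cioabă, Lazebnik and Li, 2014) with a rank inequality of Nie and Wang (2015). We derive both directly.

**Lemma 3.** *If $U$ is a union of $s\le t$ distinct admissible lines, then $\dim V_U\ge4\kappa sq$.*

*Proof.* Let $\rho=|U|/h$ and $g=\mathbf 1_U-\rho$. Let $A_a$ average a function along the lines with direction $(1,a,\dots,a^{d-1})$. On each chosen line with this direction, $A_ag=1-\rho$.

The operator $A_a$ fixes $\chi_\xi$ if $\sum_i\xi_ia^{i-1}=0$ and annihilates it otherwise. For $\xi\neq0$, this equation has at most $d-1$ solutions $a$. Since $g$ has mean zero, Parseval's identity gives
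$$\frac st(1-\rho)^2\le\sum_a\mathbb E(A_ag)^2\le(d-1)\rho(1-\rho).$$
If $\rho<1$, it follows that $s/t\le(d-1+s/t)\rho\le d\rho$. Hence $\rho\ge s/(td)$, which also holds when $\rho=1$.

Choose a set $I$ of positions whose evaluations form a basis of the dual of $\mathcal C$. The code is invariant under translations, so every translate of $I$ has the same property. A random translate has on average $\rho|I|$ points in $U$. Therefore $\dim V_U\ge\rho\dim\mathcal C\ge4\kappa sq$. ∎

Fix distinct admissible lines $L_1,\dots,L_k$. We attach one secret to each of them.

**Lemma 4.** *For large $q$, there are linearly independent functionals $\lambda_j\in V_{L_j}$, $1\le j\le k$, with the following property. If $\sum_j\alpha_j\lambda_j\in V_T$ for a set $T$ of at most $k$ positions, then $|\alpha|<t$.*

*Proof.* Choose each $\lambda_j$ uniformly and independently from $V_{L_j}$. For a fixed $\alpha\in\mathbb F_q^k$, the sum $\sum_j\alpha_j\lambda_j$ is uniform on $V_U$, where $U$ is the union of the lines with $\alpha_j\ne0$.

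If $|\alpha|\ge t$, Lemma 3 gives $\dim V_U\ge4\kappa h$. The sum then lies in a fixed $V_T$ with probability at most $q^{k-4\kappa h}$. A union bound over $\alpha$ and $T$ gives total probability at most
$$q^k\,2^h\,q^{k-4\kappa h}\le(2q^{-2\kappa})^h<1/2 .$$
Taking $T=\emptyset$ shows that this event includes every linear dependence with $|\alpha|\ge t$.

If $|\alpha|=s$ with $1\le s<t$, the sum vanishes with probability at most $q^{-4\kappa sq}$. There are at most $(kq)^s\le q^{(d+1)s}$ such vectors. These events have total probability at most $\sum_{s\ge1}q^{(d+1-4\kappa q)s}<1/2$. Some choice therefore avoids both kinds of failure. ∎

**Lemma 5.** *For every $d\ge2$ there is an integer $w$ such that, for all large primes $q$, there is a $k$-hard pattern family with*
$$h=q^d,\qquad \ell=wq,\qquad\Delta=q/2,\qquad M\le h^w,\qquad k=\lfloor\kappa h\rfloor .$$

*Proof.* Apply Fact 1 with $\zeta=1/(2d)$ and $n=k$. The resulting DNF $f$ has width at most $w=w(d)$ and approximate degree $\Omega_d(q^{d-1/2})$. This is at least $t$ for large $q$. Take $\pi_\pm$ from (1), and write $\lambda=(\lambda_1,\dots,\lambda_k)$.

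For each set $J$ of at most $w$ variables, fix a set $T_J$ of exactly $wq$ positions containing $\bigcup_{j\in J}L_j$. There are at most $(k+1)^w\le h^w$ such sets. For each term of $f$ with variable set $J$, include all patterns $(T_J,c|_{T_J})$ such that $c\in\mathcal C$ and $\lambda_j(c)$ equals the bit required by the term for every $j\in J$.

Suppose that $c\in\mathcal C$ and $\lambda(c)\in\{0,1\}^k$. If $f(\lambda(c))=1$, then $c$ matches a pattern, so $G(c)=1$. Otherwise, every pattern comes from a codeword $c'$ with $\lambda_j(c')\ne\lambda_j(c)$ for some $j\in J$. The restrictions of $c$ and $c'$ to $L_j$ are then distinct univariate polynomials of degree at most $q/2$. They differ in at least $q/2$ points, so $G(c)=0$. In both cases $G(c)=f(\lambda(c))$.

By Lemma 4, the map $\lambda$ is onto $\mathbb F_q^k$. Define $\mu_\pm$ by drawing $s\sim\pi_\pm$ and then a uniform codeword $c$ with $\lambda(c)=s$. By (1), the means of $G$ differ by at least $2/3$.

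It remains to compare the means of $\chi_\xi$ for $|\xi|\le k$. If the functional $c\mapsto\xi\cdot c$ is outside the span of the $\lambda_j$, it is nonzero on $\ker\lambda$, and both means vanish. Otherwise it equals $\sum_j\alpha_j\lambda_j$, and Lemma 4 gives $|\alpha|<t$. Then $\chi_\xi(c)$ depends on fewer than $t$ coordinates of $s$, and the means agree. ∎

**Queries and documents.** We now turn an arbitrary pattern family into an instance. Fix an integer $b\ge1$, and set
$$\Sigma=\mathbb F_q^b\times\mathbb F_q,\qquad B=q^{b/2}.$$
For strings $x,y$ over $\Sigma$, with symbols $x_i=(x_i',x_i'')$ and $y_i=(y_i',y_i'')$, define the word $z(x,y)$ by
$$z(x,y)_i=x_i'\cdot y_i'+x_i''+y_i''.$$
If $x$ and $y$ are independent and uniform, this word is uniform.

Take orthonormal vectors $e_0$, $e_*$ and $e_{i,\sigma}$, for $i\in[h]$ and $\sigma\in\Sigma$. Let $\Psi(x)=h^{-1/2}\sum_ie_{i,x_i}$ be the feature map of the positional Hamming kernel (see, for example, Straziota, 2026). The query token of $x\in\Sigma^h$ is $(\Psi(x)+e_0)/\sqrt2$. The document of $y\in\Sigma^h$ contains two kinds of tokens:

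- the token $\ell^{-1/2}\sum_{i\in T}e_{i,\tilde x_i}$, for each $T$ and $\tilde x\in\Sigma^T$ such that $(T,z(\tilde x,y|_T))$ is a pattern;
- one floor token $\gamma e_0+\sqrt{1-\gamma^2}\,e_*$, where $\gamma=(\ell-\Delta)/\sqrt{h\ell}$.

The instance $\mathcal I_r$ uses $r$ copies of this construction in orthogonal subspaces. Its queries $Q_x$ and documents $P_y$ are indexed by $x,y\in\Sigma^{rh}$, and each is the union of its $r$ blocks. Queries have $r$ tokens, and documents have at most $r(M|\Sigma|^\ell+1)$ tokens.

**Lemma 6.** *Let $z^1,\dots,z^r\in\mathbb F_q^h$ be the blocks of $z(x,y)$. Then*
$$S(Q_x,P_y)=s_0+\frac\eta r\sum_{j=1}^rG(z^j),\qquad\text{where}\quad s_0=\frac{\ell-\Delta}{\sqrt{2h\ell}},\quad\eta=\frac{\Delta}{\sqrt{2h\ell}} .$$

*Proof.* Consider one block, with word $z$. The token of $(T,\tilde x)$ has inner product $|\{i\in T:\tilde x_i=x_i\}|/\sqrt{2h\ell}$ with the query token.

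Fix a pattern $(T,\sigma)$. A string $\tilde x$ that produces it can agree with $x$ only where $\sigma_i=z_i$. Some such string agrees at all these positions, because the map $\tilde x_i\mapsto \tilde x_i'\cdot y_i'+\tilde x_i''+y_i''$ is onto. The largest agreement over all patterns is therefore $\ell-\operatorname{dist}(z)$.

The floor token contributes $s_0$, so the maximum within the block is $s_0+\eta G(z)$. This is nonnegative, and tokens from other blocks contribute zero. Averaging over the blocks proves the claim. ∎

## 5 Analysis

By Lemma 6, the score depends only on the word $z(x,y)$. For a function $F$ on $\Sigma^n\times\Sigma^n$, we therefore consider its conditional average
$$\bar F(z)=\mathbb E\bigl[F(x,y)\mid z(x,y)=z\bigr]=\sum_\xi\hat F(\xi)\chi_\xi(z).$$
For a distribution $\nu$ on words, $\mathbb E_\nu F$ denotes the mean of $F$ when $z\sim\nu$ and $(x,y)$ is uniform given $z$. It equals the mean of $\bar F$ under $\nu$.

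The argument has four parts.

1. We first show that the Fourier coefficients of $\bar F$ decay when $F$ is an inner product of short vectors.
2. Section 5.1 applies this to scoring, where the approximation guarantee controls the lengths.
3. Section 5.2 treats retrieval, where isotropic position supplies the normalization.
4. Section 5.3 chooses the parameters and proves the main theorem.

**Theorem 1** (Fourier decay). *If $F(x,y)=\langle u(x),v(y)\rangle$ and $\Gamma=(\mathbb E\|u\|^2\,\mathbb E\|v\|^2)^{1/2}$, then*
$$\sum_\xi B^{|\xi|}\,|\hat F(\xi)|\le\Gamma .$$
*In particular, $|\mathbb E_{\nu_+}F-\mathbb E_{\nu_-}F|\le2\Gamma B^{-k}$ for any $k$-indistinguishable distributions $\nu_+,\nu_-$.*

*Proof.* Let $u_\xi(x')=\mathbb E_{x''}\,u(x',x'')\,\omega^{-\xi\cdot x''}$, and define $v_\xi$ in the same way. Since $z(x,y)$ is uniform,
$$\hat F(\xi)=\mathbb E_{x',y'}\Bigl[\omega^{-\sum_i\xi_i\,x_i'\cdot y_i'}\;u_\xi(x')^\top v_\xi(y')\Bigr].$$
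The exponential factor is the kernel of a tensor product of operators on $L^2(\mathbb F_q^b)$. A factor with $\xi_i=0$ is the averaging operator and has norm $1$. A factor with $\xi_i\ne0$ is $q^{-b/2}$ times a unitary Fourier transform. Hence
$$B^{|\xi|}|\hat F(\xi)|\le\bigl(\mathbb E\|u_\xi\|^2\bigr)^{1/2}\bigl(\mathbb E\|v_\xi\|^2\bigr)^{1/2}.$$
Sum over $\xi$, and apply the Cauchy–Schwarz inequality and Parseval's identity. This proves the first claim. For the second, only characters with $|\xi|>k$ contribute, and each contributes at most $2|\hat F(\xi)|$. ∎

In the next two subsections, the pattern family is $k$-hard with $k\ge1$, and $\varepsilon\le\eta/8$.

### 5.1 Score Approximation

**Theorem 2** (Scoring). *Every $\varepsilon$-scoring embedding of $\mathcal I_1$ has dimension $D\ge\eta^2B^{2k}/100$.*

*Proof.* Let $F(x,y)=\langle u(Q_x),v(P_y)\rangle$. This matrix has rank at most $D$ and entries bounded by $2$ in absolute value. Write its singular value decomposition as $F=\sum_{j}\sigma_jf_j(x)g_j(y)$, with both families orthonormal under the uniform measure. Then $\sum_j\sigma_j^2\le4$, so $\sum_j\sigma_j\le2\sqrt D$.

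The vectors $(\sqrt{\sigma_j}f_j(x))_j$ and $(\sqrt{\sigma_j}g_j(y))_j$ factor $F$ with $\Gamma\le2\sqrt D$. Lemma 6 and Theorem 1 now give
$$\frac{5\eta}{12}\le\frac{2\eta}3-2\varepsilon\le\mathbb E_{\mu_+}F-\mathbb E_{\mu_-}F\le4\sqrt D\,B^{-k}.$$
Rearranging proves the theorem. ∎

### 5.2 Retrieval

A retrieval embedding constrains only signs. We show that these signs force the normalized inner products to be small under a one-parameter family of distributions. We then extrapolate to the uniform distribution, under which isotropic position fixes their mean square.

**Theorem 3** (Retrieval). *Let $r\ge32k\ln B$. There is a threshold $\theta$ such that every embedding of $\mathcal I_r$ that achieves $\varepsilon$-retrieval at $\theta$ satisfies*
$$D+1\ge\frac16\Bigl(\frac B{46}\Bigr)^k .$$

*Proof.* Let $g_0=(\mathbb E_{\mu_+}G+\mathbb E_{\mu_-}G)/2$ and $\theta=s_0+\eta g_0$. There are $|\Sigma|^{rh}\ge B^k$ queries. If this number is below $D+1$, the claim holds, so assume that it is at least $D+1$.

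We first normalize the embedding. For each query, choose a number that strictly separates its relevant inner products from its irrelevant ones. Append the negative of this number to the query vector, and append $1$ to every document vector. Relevant pairs now have positive inner products, and irrelevant pairs have negative ones. A small perturbation preserves these signs and makes any $D+1$ query vectors linearly independent.

Apply the matrix $W$ of Fact 2 to the queries and $W^{-\top}$ to the documents, and rescale all vectors to unit length. The resulting function $F(x,y)=\langle u(x),v(y)\rangle$ has the same signs, satisfies $|F|\le1$, and has
$$\mathbb E_{x,y}F^2=\frac1{D+1}. \tag{2}$$

Next, let $\mu_0$ be uniform on $\mathbb F_q^h$. For $\tau\in[0,1]$, define
$$\nu_\pm^\tau=\bigl((1-\tau)\mu_\pm+\tau\mu_0\bigr)^{\otimes r}.$$
These two distributions are $k$-indistinguishable.

Suppose that $\tau\le1/12$. In each block, the mean of $G$ is at least $g_0+1/4$ under $\nu_+^\tau$ and at most $g_0-1/4$ under $\nu_-^\tau$. Apply Hoeffding's inequality with deviation $1/8$ to the average in Lemma 6. A pair drawn from $\nu_+^\tau$ is relevant, and a pair drawn from $\nu_-^\tau$ is irrelevant, each with failure probability at most $e^{-r/32}\le B^{-k}$. Thus
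$$\mathbb E_{\nu_+^\tau}F\ge-B^{-k},\qquad\mathbb E_{\nu_-^\tau}(F+|F|)\le2B^{-k}.$$
By Theorem 1, the two means of $F$ differ by at most $2B^{-k}$. Consequently,
$$\mathbb E_{\nu_-^\tau}F^2\le\mathbb E_{\nu_-^\tau}|F|\le5B^{-k}\qquad\text{for }0\le\tau\le1/12. \tag{3}$$

Finally, let $K=F^2=\langle u\otimes u,v\otimes v\rangle$. This is again an inner product of unit vectors. Define
$$p(\tau)=\sum_{|\xi|\le k}\hat K(\xi)\,\mathbb E_{\nu_-^\tau}\chi_\xi .$$
Each character in this sum involves at most $k$ blocks, and conjugate terms occur in pairs. Hence $p$ is a real polynomial of degree at most $k$.

Theorem 1 gives $|p(\tau)-\mathbb E_{\nu_-^\tau}K|\le B^{-k}$. By (3), $|p|\le6B^{-k}$ on $[0,1/12]$. The map $\tau\mapsto24\tau-1$ sends this interval to $[-1,1]$ and sends $1$ to $23$. The Chebyshev bound therefore yields $p(1)\le6\cdot46^kB^{-k}$. Since $\nu_-^1$ is uniform, (2) gives $p(1)=\hat K(0)=1/(D+1)$. ∎

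### 5.3 Optimal Dimension Bound

We now apply both theorems to the family of Lemma 5.

**Theorem 4** (Optimal exponent). *For every $\delta\in(0,1)$ there are $c,\varepsilon_0>0$ such that the following statements hold for all $\varepsilon\le\varepsilon_0$ and $m\ge\exp(\varepsilon^{-\delta})$.*

1. *There is an instance with single-token queries on which $\varepsilon$-scoring requires $D\ge m^{c/\varepsilon^2}$.*
2. *There are an instance with queries of $O_\delta(\varepsilon^{-2}\ln m)$ tokens and a threshold at which $\varepsilon$-retrieval requires $D\ge m^{c/\varepsilon^2}$.*

*In both instances, all queries and documents have at most $m$ tokens, the tokens have dimension at most $m$, and $\ln N=O_\delta(\varepsilon^{-4}\ln^2m)$.*

*Proof.* Implicit constants depend only on $\delta$, and $\varepsilon_0$ is taken sufficiently small. Let $d=\lceil4/\delta\rceil+1$, and take $w$ from Lemma 5. Let $q$ be the largest prime with $512\,w\,q^{d-1}\le\varepsilon^{-2}$. Then $q\le\varepsilon^{-\delta/2}$, and Bertrand's postulate gives $q^{d-1}=\Theta(\varepsilon^{-2})$. The family of Lemma 5 has
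$$\eta=(8wq^{d-1})^{-1/2}\ge8\varepsilon,\qquad k/\ell=\Theta(\varepsilon^{-2}),\qquad h/\ell=\Theta(\varepsilon^{-2}).$$

Choose
$$b=\Bigl\lfloor\frac{\ln m}{4\ell\ln q}\Bigr\rfloor,\qquad r=\lceil32k\ln B\rceil. \tag{4}$$
We have $b\ge1$, because $\ell\ln q=O(\varepsilon^{-\delta/2}\ln(1/\varepsilon))$ and $\ln m\ge\varepsilon^{-\delta}$. It follows that
$$|\Sigma|^\ell\le\sqrt m,\qquad\frac{\ln m}{16\ell}\le\ln B\le\frac{\ln m}{8\ell}. \tag{5}$$
Hence $B^k=m^{\Theta(1/\varepsilon^2)}$ and $r=O(\varepsilon^{-2}\ln m)$.

The query length, the document length and the token dimension $r(h|\Sigma|+2)$ are all at most $3rh^w\sqrt m$. Since $1/\varepsilon\le(\ln m)^{1/\delta}$, the factor $3rh^w$ is polylogarithmic in $m$, and so it is at most $\sqrt m$. Moreover, $N\le2|\Sigma|^{rh}$, and (5) gives the stated bound on $\ln N$. The same size bounds hold for $\mathcal I_1$.

Theorem 2 proves the first statement, because $\eta\ge\varepsilon\ge1/m$. For the second, $B\ge\sqrt q\ge46^2$, so Theorem 3 gives $D+1\ge B^{k/2}/6$. ∎

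**Polynomially long documents.** Theorem 3 applies to any hard pattern family. Using it without the polynomial encoding extends the bound of Jayaram et al. (2026) from scoring to retrieval.

**Corollary 5.** *For every $\delta\in(0,1)$ there are $c,C,\varepsilon_0>0$ with the following property. For all $\varepsilon\le\varepsilon_0$ and $m\ge\varepsilon^{-C}$, there are an instance with $\ln N=O_\delta(\varepsilon^{-4}\ln^2m)$ and a threshold at which $\varepsilon$-retrieval requires $D\ge m^{c/\varepsilon^{2-\delta}}$.*

*Proof.* Take $w$ from Fact 1 with $\zeta=\delta/2$, and let $f$ be the resulting DNF on $h=\lfloor1/(128w\varepsilon^2)\rfloor$ variables. Replace each term by all its extensions to a fixed set of exactly $w$ variables. These terms form a pattern family with $q=2$, $\ell=w$, $\Delta=1$, $M\le h^w$ and $G=f$. By (1), it is $k$-hard for some $k=\Omega(h^{1-\delta/2})$. Its gap is $\eta=(2hw)^{-1/2}\ge8\varepsilon$.

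Set $C=8w+8$, and choose $b$ and $r$ by (4). For small $\varepsilon_0$ we have $b\ge1$, so (5) holds and $B\ge46^2$. Also $r=O(\varepsilon^{-2}\ln m)$, and
$$3rh^w=O(\varepsilon^{-2w-2}\ln m)\le\sqrt m.$$
The size bounds follow as in Theorem 4. Theorem 3 then gives $D+1\ge B^{k/2}/6=m^{\Omega(k)}$. ∎

**Remark 6** (Range of the bounds). Lemma 1 and Theorem 4 together show that, for $m\ge\exp(\varepsilon^{-\delta})$ and collections with $\ln N\le m$, the worst-case dimension is $m^{\Theta_\delta(1/\varepsilon^2)}$ for both tasks. In particular, this determines the exponent up to absolute constants for every small fixed $\varepsilon$ as $m\to\infty$.

For single-token queries the two tasks differ. Scoring still needs exponent $\Theta(1/\varepsilon^2)$, whereas Lemma 2 ranks with exponent $O(1/\varepsilon)$. The same lemma shows that the full retrieval lower bound requires $\Omega(1/\varepsilon)$ query tokens. We do not determine the exact exponent when $m$ is only polynomial in $1/\varepsilon$, where Corollary 5 leaves a factor of $\varepsilon^{-\delta}$.
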